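# The Value of Regime Foresight in the Markov-Modulated Heston Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a power-utility investor in a Markov-modulated Heston model with leverage would pay to learn the entire future path of the regimes. We work on horizons where the Riccati solutions of all paths stay bounded. The path turns out to be worth exactly as much as one real number. In two limits we determine both the largest value of foresight over finite Markov chains and the minimax regret over paths, and we show that they agree. If the initial and long-run variance are multiplied by $n\to\infty$, then outside an explicit degenerate case both equal $\frac c2\log n$ plus a constant plus $o(1)$, and we identify both constants. For similar regimes and long horizons, the hedge halfway between that of the current regime and the midpoint of the extreme ones is minimax to leading order. A least favourable chain then has two states and switches at half the effective mean-reversion rate.

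## 1 Introduction

This paper measures the cost of not knowing when the regimes of a stochastic volatility model will change.

Merton's problem [12] was solved for one-factor models by a power transformation in [17], and the Heston case was verified in [11]. Escobar, Neykova and Zagst [9] let the coefficients depend on an observable Markov chain; multidimensional versions appear in [14]. They first solve the problem along each fixed path of the chain. If the resulting strategy does not look ahead, the value function is the average of the pathwise value functions [9, Theorem 4.5 and Remark 4.6]. This covers zero leverage and a separable class with leverage. A similar conditioning argument is used for switching Lévy models in [8], and logarithmic utility in general switching markets is treated in [4].

With leverage, the pathwise hedge in general does look ahead. The average in [9] is then the value of a clairvoyant investor. We ask how far it can exceed the true value, and how close to it one can come without knowing the transition intensities. Our contributions are as follows.

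- We express the loss from a wrong hedge as a Rényi divergence and reduce the unknown path to one scalar. This gives an explicit bound valid for all chains at once (Theorem 4.4). It also shows exactly which sets of regimes make the averaging formula correct for every chain (Corollary 4.2).
- At high variance levels we find the worst-case value of foresight up to $o(1)$ (Theorem 4.5).
- For similar regimes we find its leading long-run rate, together with a rule and a chain that attain it (Theorem 4.7).

Several ideas come from other settings. Valuing initial information by utility goes back to [15, 1]. Our change of measure is the myopic probability of [10], and Rényi divergences describe power-utility losses in horse races [3]. Mixing strategies over a parameter is Cover's idea [6]. The expansion in Theorem 4.5 has the form found for independent observations in [5], with the Rényi constant of [16]. The new difficulty is that the adversary chooses a whole path, which is gradually revealed and also determines the Fisher information. The weight $\frac12$ in Theorem 4.7 solves a scalar Nehari problem [13], the mechanism behind regret-optimal linear-quadratic control [7]. We know of no earlier determination of the value of regime foresight in this model when it is nonzero.

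Section 2 states the problem and Section 3 develops the method. Section 4 contains the results, Section 5 an example, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Model and optimization problem

Each regime $i\in E=\{1,\dots,l\}$ has parameters $r_i,\lambda_i\in\mathbb R$ and $\nu_i,\kappa_i,\theta_i,\chi_i>0$ with $2\kappa_i\theta_i\ge\chi_i^2$. Let $\mathbb M$ be the set of right-continuous step functions $m:[0,T]\to E$. Coefficients without an index are evaluated at $m(t)$.

**Definition 2.1 (Market along a path).** Let $W,W^\perp$ be independent Brownian motions and let $0<|\rho|<1$. The bank account earns the rate $r$, and the stock and the factor satisfy
$$
\frac{dP}{P}=(r+\nu\lambda X)\,dt+\nu\sqrt X\,\big(\rho\,dW+\sqrt{1-\rho^2}\,dW^\perp\big),
$$
$$
dX=\kappa(\theta-X)\,dt+\chi\sqrt X\,dW,\qquad X_0=x>0 .
$$

A *regime chain* $\mathcal C$ is an observable homogeneous Markov chain on a finite set, with a fixed initial state and independent of $(W,W^\perp)$. Each state is labelled by a regime, and several states may share a label. Writing $MC$ for the path of labels and taking $m=MC$ gives the model of [9, Section 5].

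The investor has initial wealth $1$ and utility $v^\delta/\delta$, where $\delta<1$ and $\delta\ne0$. Put
$$
\eta=\frac{\delta}{1-\delta},\qquad \vartheta=\frac{1-\delta}{1-\delta+\delta\rho^2},\qquad c=\frac{\rho^2}{1-\delta+\delta\rho^2},
$$
so that $1-\vartheta=\delta c=\eta\rho^2\vartheta$. Any fraction of wealth held in the stock can be written as
$$
\pi=\frac{\lambda+\rho\chi\vartheta\,y}{(1-\delta)\nu}.
$$
We call $y$ the *hedge* and denote its wealth process by $V$. All progressively measurable hedges with $\int_0^Ty^2dt<\infty$ a.s. are allowed.

Along a known path the optimal hedge is the solution $B^m$ of
$$
\dot B^m=-R_{m(t)}(B^m),\quad B^m(T)=0,\qquad R_i(b)=\tfrac12(\chi_ib+\eta\rho\lambda_i)^2-\kappa_ib+\tfrac12\eta\lambda_i^2 .
$$
The optimal expected utility is $K^m/\delta$, where
$$
K^m=f^m(0,x),\qquad f^m(t,z)=\exp\Big\{\int_t^T(\delta r+\vartheta\kappa\theta B^m)\,ds+\vartheta B^m(t)z\Big\}.
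$$
These facts are from [9], and they also follow from Theorem 3.1 below. Throughout we assume that all $B^m$ exist on $[0,T]$ and that
$$
M:=\sup_{m,t}|B^m(t)|<\infty.\tag{A}
$$
If $\delta<0$, this holds for every $T$, because a long interval $[-M',0]$ is invariant in backward time. If $\delta>0$, it holds for every $T$ whenever some $b^*\ge0$ satisfies $R_i(b^*)\le0$ for all $i$, because $[0,b^*]$ is then invariant.

**Definition 2.2 (Regret and value of foresight).** A *causal rule* is a jointly measurable family of hedges $(y^m)_{m\in\mathbb M}$ such that $y^m(t)$ depends on $m$ only through $m|_{[0,t]}$. The regret of a hedge along $m$, and the value of foresight for a chain, are
$$
\ell(m,y)=\frac1\delta\log\frac{K^m}{\mathbb E[V_T^\delta]},\qquad 
\operatorname{Val}(\mathcal C)=\inf_y\frac1\delta\log\frac{\mathbb E[K^{MC}]}{\mathbb E[V_T^\delta]} .
$$
The infimum runs over hedges adapted to $(\mathcal C,W,W^\perp)$. We set
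$$
\mathcal V=\sup_{\mathcal C}\operatorname{Val}(\mathcal C),\qquad \mathcal R=\inf_{y\text{ causal}}\ \sup_{m\in\mathbb M}\ell(m,y^m).
$$

Both quantities are logarithmic ratios of certainty equivalents. The averaging formula of [9] holds at the initial state exactly when $\operatorname{Val}(\mathcal C)=0$. Averaging the guarantee of a causal rule over the chain gives $\mathcal V\le\mathcal R$.

Below, $C$ denotes constants that do not depend on the path.

## 3 Divergence approach

Fix a path $m$ and a hedge $y$, and write $B=B^m$. With $p=\pi\nu\sqrt X$ and $\zeta^y=\sqrt X(\eta\rho\lambda+\chi y)$, define the stochastic exponentials
$$
Z^y=\mathcal E\Big(\int\zeta^ydW\Big),\qquad Z^m=Z^{B},\qquad N=\mathcal E\Big(\delta\sqrt{1-\rho^2}\int p\,dW^\perp\Big).
$$
If $y$ is bounded, then $Z^y$ is a martingale. To see this, stop when $X$ reaches $j$. Under the stopped change of measure the drift of $X$ is
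$$
\kappa\theta+R'(y)X.\tag{3.1}
$$
Gronwall's lemma bounds the relative entropies uniformly in $j$, which gives uniform integrability. We write $\mathbb P^m$ and $\mathbb E^m$ for the measure with density $Z^m_T$ and its expectation.

Itô's formula and completion of the square give
$$
d\log\frac{V^\delta}{N}=\Big(\delta r+\tfrac12\vartheta\eta\lambda^2X-\tfrac{1-\vartheta}2(\zeta^y)^2\Big)dt+\sqrt X\big(\eta\rho\lambda+(1-\vartheta)\chi y\big)dW,
$$
$$
d\log f^m(t,X_t)=\Big(-\delta r-\tfrac12\vartheta\eta\lambda^2X-\tfrac\vartheta2(\zeta^{B})^2\Big)dt+\vartheta\chi B\sqrt X\,dW .
$$
Adding the two lines yields
$$
V_t^\delta f^m(t,X_t)=K^mN_t\,(Z^m_t)^\vartheta(Z^y_t)^{1-\vartheta}.\tag{3.2}
$$
With $\hat y=\vartheta B+(1-\vartheta)y$ we also have
$$
(Z_t^m)^\vartheta(Z_t^y)^{1-\vartheta}=Z_t^{\hat y}\exp\Big\{-\tfrac{\vartheta(1-\vartheta)}2\int_0^t\chi^2X(y-B)^2ds\Big\}.\tag{3.3}
$$

For either sign of $\delta$, the function $\Psi(u,v)=u^\vartheta v^{1-\vartheta}/\delta$ is concave, positively homogeneous and increasing in $v$. We call a hedge *tame* if $\int_0^Tp^2dt$ is bounded by a constant.

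**Theorem 3.1 (Loss along a fixed path).**

i) *If $y$ is adapted to $W$, its regret is $c$ times a Rényi divergence of order $\vartheta$:*
$$
\ell(m,y)=\frac{c}{\vartheta-1}\log\mathbb E^m\big[(Z^y_T/Z^m_T)^{1-\vartheta}\big].
$$

ii) *Both along a path and for a chain, the supremum of expected utility may be taken over tame hedges.*

iii) *If $y$ is tame, then $\bar Z_t=\mathbb E[N_tZ^y_t\mid W]$ is a positive supermartingale in the filtration of $W$, and for $t\le T$*
$$
\mathbb E[V_T^\delta/\delta]\le K^m\,\mathbb E\,\Psi(Z^m_T,\bar Z_T)\le K^m\,\mathbb E\,\Psi(Z^m_t,\bar Z_t).
$$
*The second inequality holds for every positive supermartingale $\bar Z$.*

**Proof.** In i) and iii) we have $\mathbb E[N_T\mid W]=1$, so i) follows from (3.2).

For iii), $NZ^y$ is a positive local martingale, and integrating out $W^\perp$ preserves the supermartingale property. The first inequality follows from (3.2) and Jensen's inequality, given $W$, under the density $N_T$. The second is the conditional Jensen inequality for $\Psi$.

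For ii), move all wealth into the bank account when $\int p^2dt$ reaches $j$, and let $j\to\infty$. If $\delta>0$, apply Fatou's lemma. If $\delta<0$, first leave a fraction $\xi$ of the initial wealth permanently in the bank. Utility is then bounded, so we may let $j\to\infty$ and afterwards $\xi\to0$. ∎

For lower bounds, let $\mathcal Z$ be the class of jointly measurable families $(\bar Z^m)$ of positive supermartingales in the filtration of $W$ such that $\bar Z^m_0=1$ and $\bar Z^m_t$ depends on $m$ only through $m|_{[0,t]}$.

**Lemma 3.2 (From path laws to Markov chains).** *For every probability $\mu$ on $\mathbb M$ under which $m(0)$ is constant,*
$$
\mathcal V\ge c\,\Gamma(\mu),\qquad \Gamma(\mu):=\inf_{\bar Z\in\mathcal Z}\frac1{\vartheta-1}\log\int\mathbb E\big[(Z_T^m)^\vartheta(\bar Z_T^m)^{1-\vartheta}\big]\,\mu(dm).
$$

The proof is in Appendix A.

## 4 Explicit rules and sharp bounds

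### 4.1 The forward Riccati equation as an intermediate step

For $b\ge-M-1$, let $\phi^m_t(b)$ solve $\dot\phi=-R_{m(t)}(\phi)$ *forward* from $\phi_0=b$, and freeze it if it reaches $-M-2$. For each $b$ this is a bounded causal rule. By uniqueness,
$$
B^m(t)=\phi^m_t\big(B^m(0)\big).
$$
An investor who is told the single number $B^m(0)$ therefore does exactly as well as one who is told the whole path. We first describe the range of this number.

Call the regimes *degenerate* if all the polynomials $R_i$ coincide or all $\lambda_i$ vanish.

**Lemma 4.1 (Range of the hedge).** *The set $I_t=\{B^m(t):m\in\mathbb M\}$ is a compact interval of length at most $C(T-t)$. A path attaining each of its points can be chosen measurably. If the regimes are not degenerate, then $|I_t|>0$ for all $t<T$.*

**Proof.** Let $\overline B$ and $\underline B$ solve the backward equations with $\max_iR_i$ and $\min_iR_i$. These solutions are monotone, and the envelopes have finitely many polynomial pieces. Hence they are generated by paths $\overline m,\underline m\in\mathbb M$, and by (A) they exist on $[0,T]$. Comparison gives $\underline B\le B^m\le\overline B$, and the length bound follows from (A).

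Follow $\underline m$ on $[t,s)$ and $\overline m$ on $[s,T]$. As $s$ increases, the value at $t$ moves continuously from $\overline B(t)$ to $\underline B(t)$. The first $s$ giving a prescribed value is a measurable selection.

If $\overline B(t)=\underline B(t)$, then strict comparison shows that they agree on $[t,T]$. All $R_i$ then agree on the range of $\overline B$ over $[t,T]$. If this range is a nontrivial interval, the polynomials coincide. Otherwise $R_i(0)=\eta\lambda_i^2/(2\vartheta)=0$ for all $i$. ∎

We write $I=I_0$.

**Corollary 4.2 (When averaging is exact).** *The averaging formula holds for every regime chain if and only if the regimes are degenerate.*

**Proof.** In the degenerate case $B^m$ does not depend on $m$, so $\mathcal R=0$.

Otherwise Lemma 4.1 gives two paths that agree on some $[0,t]$ with $t>0$ and have different hedges there. Their densities $Z_1,Z_2$ at time $t$ differ. Let $\mu$ be uniform on the two paths. Theorem 3.1 iii) and Jensen's inequality for $\Psi$ give
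$$
\Gamma(\mu)\ge\frac{\vartheta}{\vartheta-1}\log\mathbb E\Big[\Big(\frac{Z_1^\vartheta+Z_2^\vartheta}2\Big)^{1/\vartheta}\Big].
$$
This is positive by the strict inequality between power means. Now apply Lemma 3.2. ∎

Next we compute the effect of a wrong initial value. For a path $m$, put
$$
\psi_t=\exp\Big\{-\int_0^tR'(B^m)\,ds\Big\},\qquad \tau_t=\int_0^t\chi^2\psi\,ds,\qquad J^m_t=\int_{[0,t]}(\tau_t-\tau_s)\,\alpha(ds),
$$
where the measure $\alpha$ has mass $x$ at $0$ and density $\kappa\theta\psi$ on $(0,T]$. For fixed $t>0$, $J_t^m$ lies between two positive constants.

**Lemma 4.3 (Likelihood ratio).** *Suppose $1+h\tau_t/2>0$. On $[0,t]$ the unfrozen forward solution from $B^m(0)+h$ is $B^m+\Delta$, where $\Delta_s=h\psi_s/(1+h\tau_s/2)$. With $S_t=\psi_tX_t-\alpha([0,t])$, the ratio $L_t(h)=Z_t^{B^m+\Delta}/Z_t^m$ satisfies*
$$
\log L_t(h)=\frac1{1+h\tau_t/2}\Big(hS_t-\frac{h^2}2\int_{[0,t]}\frac{\tau_t-\tau_s}{1+h\tau_s/2}\,\alpha(ds)\Big).\tag{4.1}
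$$
*Moreover, for $u<2/\tau_t$,*
$$
\log\mathbb E^m\big[e^{uS_t}\big]=\frac{u^2}2\int_{[0,t]}\frac{\tau_t-\tau_s}{1-u(\tau_t-\tau_s)/2}\,\alpha(ds).\tag{4.2}
$$

**Proof.** The stated $\Delta$ solves $\dot\Delta=-R'(B^m)\Delta-\frac12\chi^2\Delta^2$, which proves the first claim. Let $W^m=W-\int\zeta^{B^m}ds$. By (3.1),
$$
d(\Delta X)-\kappa\theta\Delta\,ds=\chi\Delta\sqrt X\,dW^m-\tfrac12\chi^2\Delta^2X\,ds=d\log L .
$$
Thus $\log L_t=\Delta_tX_t-hx-\int_0^t\kappa\theta\Delta\,ds$, which rearranges to (4.1). Equation (4.2) is the identity $\mathbb E^mL_t(h)=1$ with $u=h/(1+h\tau_t/2)$. ∎

Given a compactly supported probability density $w$ on $[-M-1,\infty)$, define the *mixture rule*
$$
y^w(t)=\frac{\int\phi^m_t(b)\,Z_t^{\phi^m(b)}\,w(b)\,db}{\int Z_t^{\phi^m(b)}\,w(b)\,db}.
$$
It is bounded and causal, and it does not use transition intensities. By the stochastic Fubini theorem, $Z^{y^w}=\int Z^{\phi^m(b)}w(b)\,db$.

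**Theorem 4.4 (A bound for all chains).** *Assume (A), and let $\bar J=\max\{1,\vartheta\}\sup_mJ^m_T$. Then*
$$
\mathcal V\le\mathcal R\le c\Big[\log\big(1+|I|\sqrt{\bar J}\,\big)+\tfrac16\Big].
$$

**Proof.** Let $h_0=\bar J^{-1/2}$, and let $w$ be uniform on $[\min I,\max I+h_0]$. In the mixture keep only $b=B^m(0)+h$ with $0\le h\le h_0$. These solutions are never frozen. By (4.1) and Jensen's inequality,
$$
\frac{Z_T^{y^w}}{Z^m_T}\ge\frac{h_0}{|I|+h_0}\exp\Big\{\bar uS_T-\frac{h_0^2J^m_T}6\Big\}
$$
for a deterministic $\bar u\in[0,h_0/2]$. By (4.2), the quantity $\frac1{\vartheta-1}\log\mathbb E^me^{(1-\vartheta)\bar uS_T}$ is at most $0$ if $\vartheta<1$, and at most $(\vartheta-1)h_0^2J^m_T/8$ if $\vartheta>1$. Theorem 3.1 i) gives the claim. ∎

### 4.2 High variance levels

Replace $x$ and all $\theta_i$ by $nx$ and $n\theta_i$, and write $\mathcal V_n,\mathcal R_n$ for the resulting quantities. The hedges $B^m$ do not change, while $\alpha$ becomes $n\alpha$. We keep the notation $J^m_t$ for the value at $n=1$ and define
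$$
J^*(b)=\lim_{\xi\downarrow0}\sup\{J^m_T:|B^m(0)-b|<\xi\},\qquad \Lambda=\int_I\sqrt{J^*(b)}\,db .
$$
The function $J^*$ is upper semicontinuous on $I$.

**Theorem 4.5 (Worst-case value at high variance).** *Assume (A) and that the regimes are not degenerate. As $n\to\infty$, both $\mathcal V_n$ and $\mathcal R_n$ equal*
$$
c\Big[\frac12\log\frac n{2\pi}+\log\Lambda-\frac{\log\vartheta}{2(\vartheta-1)}\Big]+o(1).
$$
*Mixture rules attain this regret up to $o(1)$.*

The proof is in Appendix B.1.

**Remark 4.6.** Feedback from the factor is essential. For integer $n$, the pair $(X,\int\sqrt X\,dW)$ is distributed as a sum of $n$ independent copies of the pair for $n=1$. By Theorem 3.1 i), the regret of a hedge that is deterministic given $m$ is therefore proportional to $n$. So the minimax regret among such causal rules, which include all the rules in [9], is a constant times $n$. Theorem 4.5 shows that this constant is positive.

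### 4.3 Similar regimes and long horizons

Fix a base vector $(r_0,\lambda_0,\kappa_0,\theta_0,\chi_0)$ with $\kappa_0,\theta_0,\chi_0>0$. Assume that its polynomial $R_0$ has two distinct real roots and that $R_0'(0)<0$. Let $b_0$ be the smaller root, and let $a=-R_0'(b_0)>0$. By (3.1), $a$ is the effective mean-reversion rate.

Suppose that $(r_i,\lambda_i,\kappa_i,\theta_i,\chi_i)$ is within $\varepsilon$ of the base vector for every $i$. Let $b_i$ be the smaller root of $R_i$, which is the long-run hedge of regime $i$. Let $b_+$ and $b_-$ be the largest and smallest of these roots, attained in regimes $i_+$ and $i_-$. Write $B^i$ for the hedge of the constant path $i$, and set
$$
y^*(t)=\tfrac12B^{m(t)}(t)+\tfrac14\big(B^{i_+}(t)+B^{i_-}(t)\big),\qquad 
g^*=\frac{c\,\vartheta\,\chi_0^2\,\kappa_0\theta_0}{32\,a}\,(b_+-b_-)^2 .
$$
Let $\mathcal C^*$ be the chain that alternates between $i_+$ and $i_-$ with intensity $a/2$ in each direction.

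**Theorem 4.7 (Minimax rule and least favourable chain).** *Under these assumptions, (A) holds for every $T$ when $\varepsilon$ is small. With constants depending only on the base vector, $x$, $\delta$ and $\rho$:*

i) *For all small $\varepsilon$, all $T$ and all $m$,*
$$
\ell(m,y^*)\le g^*T+C\varepsilon^2(1+\varepsilon T).
$$
*If $m$ visits only $i_+$ and $i_-$, then $|\ell(m,y^*)-g^*T|\le C\varepsilon^2(1+\varepsilon T)$.*

ii) *As $\varepsilon\to0$ and $T\to\infty$ in any manner, each of $\operatorname{Val}(\mathcal C^*)$, $\mathcal V$ and $\mathcal R$ equals $g^*T+o(\varepsilon^2T)$.*

The proof is in Appendix B.2.

## 5 Example and discussion of the results

With two regimes, $y^*$ puts weight $\frac34$ on the Heston hedge of the current regime and $\frac14$ on that of the other. To leading order it loses the same amount on every path. Two obvious alternatives lose four times as much on unfavourable paths, as (B.2) and (B.3) show. Using only the current regime's hedge does so under rapid alternation, and using the midpoint does so on a constant path.

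To see the size of the effect, take $\kappa=4$, $\chi=0.35$, $\rho=-0.8$ and $\delta=-1$ from [9]. Let the regimes share an interest rate and $\theta=0.03$, and let $\lambda=1.7\pm0.5$. Then
$$
a\approx3.78,\qquad b_+-b_-\approx0.158,\qquad g^*\approx2\cdot10^{-6}\text{ per year}.
$$
The least favourable intensity is about $1.9$ per year, between the intensities $1.09$ and $3.44$ used in [9]. This calculation evaluates only the leading term. It suggests that at such parameters the averaging formula remains very accurate without separability.

The results have three limitations. Between the two limits we have only the upper bound of Theorem 4.4 and the positivity in Corollary 4.2. The function $J^*$ is defined by a deterministic control problem, which we do not solve in closed form. Finally, the nearly worst chains constructed for Theorem 4.5 depend on $n$ and have many states per regime.

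## 6 Conclusion

Although the clairvoyant hedge depends on all future regimes, an investor who observes the regimes as they occur lacks only its initial value. At high variance levels, mixing over this value reduces the worst-case loss from linear to logarithmic order and is optimal up to $o(1)$. For similar regimes, a fixed average of Heston hedges is already optimal to leading order. Neither rule needs the intensity matrix, and in both limits there are Markov chains for which knowing it would not improve the guarantee.

## A Appendix for Section 3

**Proof of Lemma 3.2.** Draw $m$ from the law proportional to $\mu(dm)/K^m$, and put $H=K^m(Z^m_T)^\vartheta$. The integral in $\Gamma(\mu)$ then equals $\mathbb E[H(\bar Z^m_T)^{1-\vartheta}]/\mathbb E[K^m]$.

*The chains.* Let $\Pi$ be an independent Poisson process of rate $k$, stopped at level $\lceil2kT\rceil$. Put $s_j=\min\{(j/k-k^{-1/4})^+,T\}$. The word
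$$
\mathcal C_k(t)=\big(m(s_0),\dots,m(s_{\Pi(t)})\big),
$$
labelled by its last letter, is a regime chain. Call its label path $m_k$.

By Doob's inequality, the event $G_k=\{\sup_{t\le T}|\Pi(t)/k-t|\le k^{-1/4}\}$ has probability tending to one. On $G_k$ we have $t-2k^{-1/4}\le s_{\Pi(t)}\le t$. Hence the Lebesgue measure of $\{m_k\ne m\}$ tends to zero in probability.

When the measure of $\{m'\ne m\}$ tends to zero, Gronwall's lemma gives $B^{m'}\to B^m$ uniformly. The Yamada–Watanabe estimate [2, proof of Proposition 5.2.13] gives $\sup_t\mathbb E|X^{m'}_t-X^m_t|\to0$, since for each fixed smoothing of $|\cdot|$ the set $\{m'\ne m\}$ contributes at most a constant times its measure. Consequently $\mathbb E[K^{m_k}]\to\mathbb E[K^m]$, and
$$
H_k:=K^{m_k}(Z_T^{m_k})^\vartheta\to H\quad\text{in probability}.
$$

Take a tame hedge for $\mathcal C_k$, and let $\bar Z$ be given by Theorem 3.1 iii), conditionally on $(m,\Pi)$. Its expected utility is at most $\mathbb E[H_k\bar Z_T^{1-\vartheta}]/\delta$. For each fixed clock path in $G_k$, the family $\bar Z$, indexed by $m$, belongs to $\mathcal Z$.

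*Case $\vartheta<1$.* Scheffé's lemma gives $H_k^{1/\vartheta}\to H^{1/\vartheta}$ in $L^1$, so $H_k-1_{G_k}H\to0$ in $L^{1/\vartheta}$. By Hölder's inequality, uniformly over hedges,
$$
\mathbb E[H_k\bar Z_T^{1-\vartheta}]\le\mathbb E[1_{G_k}H\bar Z_T^{1-\vartheta}]+o(1)\le\mathbb E[K^m]\,e^{(\vartheta-1)\Gamma(\mu)}+o(1).
$$

*Case $\vartheta>1$.* Let $Z^\circ\in\mathcal Z$ be the process $Z^y$ of the strategy $\pi=0$ along $m$. By (3.2), $H(Z_T^\circ)^{1-\vartheta}$ is bounded. For $\xi>0$,
$$
\mathbb E[H_k\bar Z_T^{1-\vartheta}]\ge\mathbb E\big[1_{G_k}H(\bar Z_T+\xi Z_T^\circ)^{1-\vartheta}\big]-\xi^{1-\vartheta}\,\mathbb E\big[(H-H_k)^+(Z_T^\circ)^{1-\vartheta}\big].
$$
The last term tends to zero by dominated convergence. On $G_k$ we have $(\bar Z+\xi Z^\circ)/(1+\xi)\in\mathcal Z$, so the first term on the right is at least
$$
\mathbb P(G_k)\,(1+\xi)^{1-\vartheta}\,\mathbb E[K^m]\,e^{(\vartheta-1)\Gamma(\mu)} .
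$$
Let $k\to\infty$ and then $\xi\to0$.

Since $-1/\delta=c/(\vartheta-1)$, both cases give $\liminf_k\operatorname{Val}(\mathcal C_k)\ge c\,\Gamma(\mu)$. ∎

## B Appendix for Section 4

### B.1 Proof of Theorem 4.5

**Upper bound.** Fix $\xi>0$. By upper semicontinuity there is a continuous density $w$, supported in $[-M-1,M+1]$, with $w\ge\sqrt{J^*}/(\Lambda+\xi)$ on $I$.

Put $G=S_T/\sqrt{nJ^m_T}$. By (4.2), $\log\mathbb E^me^{uG}\to u^2/2$ for every real $u$, uniformly in $m$. Fix $k$, and in the mixture keep only $b=B^m(0)+z/\sqrt{nJ_T^m}$ with $|z|\le k$. For large $n$ none of these solutions is frozen. Formula (4.1) gives, uniformly in $m$,
$$
\frac{Z_T^{y^w}}{Z^m_T}\ge\frac{1-o(1)}{(\Lambda+\xi)\sqrt n}\int_{-k}^k\exp\Big\{zG-\frac{z^2}2-\frac{C_k(1+|G|)}{\sqrt n}\Big\}dz .
$$

The logarithm of this integral is at most $C_k'(1+|G|)$ in absolute value. Along any sequence of paths, its moment of order $1-\vartheta$ therefore converges to that of $\int_{-k}^ke^{zG_0-z^2/2}dz$, where $G_0$ is standard normal. As $k\to\infty$, the latter moment tends to
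$$
(2\pi)^{(1-\vartheta)/2}\,\mathbb E\,e^{(1-\vartheta)G_0^2/2}=(2\pi)^{(1-\vartheta)/2}\vartheta^{-1/2}.
$$
Apply Theorem 3.1 i), and let $n\to\infty$, $k\to\infty$ and $\xi\to0$ in this order.

**Lower bound.** We need paths that have nearly maximal $J^m_T$ and do not reveal $B^m(0)$ too early.

**Lemma B.1 (A tree of paths).** *For every $\xi>0$ there are $t_0>0$ and finitely many triples $(U_k,t_k,m_k)$ with the following properties.*

- *The $U_k$ are disjoint nontrivial compact intervals, and $t_0<t_k<T$.*
- *The paths $m_k$ all agree on $[0,t_0]$.*
- *There is a measurable family of paths $m_b$, $b\in U=\bigcup_kU_k$, such that $B^{m_b}(0)=b$, and $m_b=m_k$ on $[0,t_k]$ for $b\in U_k$.*
- *The function $j(b)=J^{m_b}_{t_k}$, $b\in U_k$, is positive and continuous, and $\int_U\sqrt j\,db\ge\Lambda-C\xi$.*

**Proof.** For $t<T$ let
$$
U(m,t)=\{B^{m'}(0):m'=m\text{ on }[0,t)\}.
$$
This is the image of $I_t$ under the backward flow along $m$. It is a compact interval containing $B^m(0)$, with length between $|I_t|/C$ and $C|I_t|$. Each such $m'$ satisfies $|B^{m'}-B^m|\le C(T-t)$, and hence
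$$
\sqrt{J^{m'}_t}\ge\sqrt{J^m_T}-C(T-t).\tag{B.1}
$$

Given $b\in I$ and $t<T$, choose paths $m^q$ with $B^{m^q}(0)\to b$ and $J_T^{m^q}\to J^*(b)$. Along a subsequence, $U(m^q,t)$ converges to a nontrivial compact interval in $I$ that contains $b$. For all $t$ close enough to $T$, we have $C(T-t)\le\xi$, and $\sqrt{J^*}\le\sqrt{J^*(b)}+\xi$ on this interval.

These limit intervals form a Vitali cover of $I$. Choose finitely many disjoint ones that cover $I$ up to measure $\xi$, and call their data $(b_k,t_k)$. In their interiors choose compact intervals $U_k$, losing at most a further $\xi$ in measure. Take $m_k$ so far along the corresponding sequence that
$$
U_k\subset\operatorname{int}U(m_k,t_k)\qquad\text{and}\qquad \sqrt{J_T^{m_k}}>\sqrt{J^*(b_k)}-\xi .
$$

Now reset every $m_k$ to regime $1$ on $[0,2t_0)$. This moves $J_T^{m_k}$ and the endpoints of $U(m_k,t_k)$ by $O(t_0)$, so both properties survive for small $t_0$. Lemma 4.1 supplies the paths $m_b$, and (B.1) gives $\sqrt j\ge\sqrt{J^*}-3\xi$ on $U$. Finally, decrease each $t_k$ slightly, so that the paths agree on the closed interval. Continuity of $j$ follows from $B^{m_b}=\phi^{m_k}(b)$ on $[0,t_k]$. ∎

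Put $\Lambda'=\int_U\sqrt j\,db$ and $w=\sqrt j/\Lambda'$. For $b\in U_k$ write
$$
\mathbb P_b=\mathbb P^{m_b},\qquad Z_b=Z^{m_b}_{t_k},\qquad G_b=S^{m_b}_{t_k}\big/\sqrt{nj(b)} .
$$
Choose compact intervals $U_k'\subset\operatorname{int}U_k$ whose union $U'$ has $w$-mass at least $1-\xi$.

*Step 1: separating the branches.* On $[0,t_0]$ the factor is the same functional of $W$ for all $b$. By (3.1), the $\mathbb P_b$-mean of $X/n$ solves $\dot e=\kappa\theta+R'(B^{m_b})e$ with $e(0)=x$, in the unscaled parameters. So $e(t_0)$ is independent of $n$, and it is continuous and strictly increasing in $b$.

Take disjoint neighbourhoods of the images of the $U_k$ under this map. Let $A_k$ be the event that $X_{t_0}/n$ lies in the $k$-th neighbourhood, and put
$$
\Omega_k=A_k\cap\{|G_b|<\log n\text{ for some }b\in U'_k\}.
$$
By (4.2) and Chernoff's bound, $\sup_{b\in U_k'}\mathbb P_b(\Omega_k^c)$ decays faster than every power of $n$.

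*Step 2: Laplace's method.* Work on $\Omega_k$, with $b$ as in its definition. For $b+h\in U_k$ we have $Z_{b+h}/Z_b=L_{t_k}(h)$. The denominators $1+h\tau_s/2=h\psi_s/\Delta_s$ in (4.1) lie between two positive constants, because both Riccati solutions are bounded by $M$. With $h=z/\sqrt{nj(b)}$, it follows that
$$
\log L_{t_k}(h)=zG_b-\tfrac12z^2+O(n^{-1/2}\log^6n)\qquad\text{if }|z|\le\log^2n,
$$
and that $\log L_{t_k}(h)\le-z^2/C$ otherwise. Hence, for $q\in\{1,\vartheta\}$ and uniformly on $\Omega_k$,
$$
\int_{U_k}Z_{b'}^q\,w(b')\,db'=(1+o(1))\,Z_b^q\,e^{qG_b^2/2}\,\frac{\sqrt{2\pi/q}}{\Lambda'\sqrt n}.
$$
Denote this integral by $F_k$ for $q=\vartheta$ and by $Y_k$ for $q=1$. On $\Omega_k$ we obtain
$$
F_k=(1+o(1))\,\Theta_nY_k^\vartheta,\qquad \Theta_n=\vartheta^{-1/2}\Big(\Lambda'\sqrt{n/2\pi}\Big)^{\vartheta-1}.
$$

*Step 3: the bound.* Let $\bar Z\in\mathcal Z$ and $\bar Z_k=\bar Z^{m_k}_{t_k}$. The events $A_k$ are disjoint and known at time $t_0$, when the supermartingales $\bar Z^{m_k}$ still agree. Therefore
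$$
\sum_k\mathbb E[1_{\Omega_k}\bar Z_k]\le1 .
$$
By Step 1, the number $\beta_n:=\sum_k\mathbb E[1_{\Omega_k}Y_k]$ lies in $[1-\xi-o(1),1]$. Concavity and homogeneity of $\Psi$ give
$$
\sum_k\mathbb E\big[1_{\Omega_k}\Psi(Y_k,\bar Z_k)\big]\le\beta_n^\vartheta/\delta .
$$
By Theorem 3.1 iii), we may replace $T$ by $t_k$ when bounding $\Gamma(\mu)$ from below.

If $\vartheta>1$, let $\mu$ be the law of $m_b$ with $b\sim w$. The integral in $\Gamma(\mu)$ is at least
$$
\sum_k\mathbb E\big[1_{\Omega_k}F_k\bar Z_k^{1-\vartheta}\big]\ge(1-o(1))(1-\xi)^\vartheta\,\Theta_n .
$$

If $\vartheta<1$, condition this law on $b\in U'$. By Hölder's inequality on $\Omega_k^c$, the integral is at most
$$
\frac1{1-\xi}\Big(\sum_k\mathbb E\big[1_{\Omega_k}F_k\bar Z_k^{1-\vartheta}\big]+\max_k\sup_{b\in U_k'}\mathbb P_b(\Omega_k^c)^\vartheta\Big)\le\frac{1+o(1)}{1-\xi}\,\Theta_n .
$$

In both cases $\Gamma(\mu)\ge\frac{\log\Theta_n}{\vartheta-1}-C\xi-o(1)$. Apply Lemma 3.2 for each $n$, and let $\xi\to0$. Together with the upper bound and $\mathcal V_n\le\mathcal R_n$, this proves the theorem. ∎

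### B.2 Proof of Theorem 4.7

All constants in this proof are independent of $T$.

Put $a_0=\frac12\min\{a,-R_0'(0)\}$ and $\omega(t)=\varepsilon+e^{-a_0(T-t)}$, so that $\int_0^T\omega\,dt\le C(1+\varepsilon T)$. For small $\varepsilon$, all $R_i'$ are at most $-a_0$ on a fixed neighbourhood of the segment between $0$ and $b_0$. The backward flows contract there. If $B^0$ is the solution for the base vector, this gives
$$
|B^m-B^0|\le C\varepsilon,\qquad |B^m-b_0|\le C\omega .
$$
In particular (A) holds.

Let $\bar b=(b_++b_-)/2$, $u(t)=b_{m(t)}-\bar b$ and $e=B^m-B^0+b_0-\bar b$. Both $u$ and $e$ are $O(\varepsilon)$. Subtracting the two Riccati equations and using $R_i(b_0)=a(b_i-b_0)+O(\varepsilon^2)$ gives
$$
\dot e=a(e-u)+O(\varepsilon\omega),\qquad e(t)=\int_t^Ta\exp\{-a(s-t)\}\,u(s)\,ds+O(\varepsilon\omega(t)).\tag{B.2}
$$

**Part i).** Let $y$ be deterministic with $y-B^m=O(\varepsilon)$, and let $D$ solve
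$$
-\dot D=\tfrac12\chi^2D^2+R'(\hat y)D-\tfrac{\vartheta(1-\vartheta)}2\chi^2(y-B^m)^2,\qquad D(T)=0 .
$$
Since $R'(\hat y)\le-a_0$, comparison gives $D=O(\varepsilon^2)$. By Itô's formula, the right side of (3.3) at time $T$ equals
$$
Z_T^{\hat y+D}\exp\Big\{D(0)x+\int_0^T\kappa\theta D\,dt\Big\}.
$$
Integrate the equation for $D$, use $R'(\hat y)=-a+O(\omega)$, and apply Theorem 3.1 i). This yields
$$
\ell(m,y)=\frac{c\,\vartheta\chi_0^2\kappa_0\theta_0}{2a}\int_0^T(y-B^m)^2dt+O\big(\varepsilon^2(1+\varepsilon T)\big).\tag{B.3}
$$

Applying (B.2) to constant paths gives $y^*-B^m=u/2-e+O(\varepsilon\omega)$. The differential equation in (B.2) then gives
$$
(y^*-B^m)^2=\frac{u^2}4+\frac1{2a}\frac{d}{dt}\big(e(t)^2\big)+O(\varepsilon^2\omega).
$$
The middle term integrates to $O(\varepsilon^2)$. Finally, $u^2\le(b_+-b_-)^2/4$, with equality in the regimes $i_\pm$. This proves i).

**Part ii).** In view of i) and $\operatorname{Val}(\mathcal C^*)\le\mathcal V\le\mathcal R$, it remains to bound $\operatorname{Val}(\mathcal C^*)$ from below. Fix a small $\xi>0$, and put $v=(b_+-b_-)^2/16$.

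*Step 1: a corrector.* The operator
$$
\mathcal A=\tfrac12\chi_0^2z\,\partial_z^2+(\kappa_0\theta_0-az)\,\partial_z
$$
has an invariant Gamma density $\varpi$ with mean $\bar z=\kappa_0\theta_0/a$. Choose a continuous function $k$ with compact support in $(0,\infty)$ such that $0\le k(z)\le z$ and $\bar k:=\int k\varpi\ge\bar z-\xi$. Define $\varphi$ by
$$
\varphi'(z)=\frac2{\chi_0^2z\varpi(z)}\int_0^z(\bar k-k)\varpi .
$$
Then $\mathcal A\varphi=\bar k-k$. The derivative $\varphi'$ has a finite limit at $0$, and $\varphi'(z)\sim-\bar k/(az)$ at infinity. Thus $(1+z)\varphi'$ and $z\varphi''$ are bounded, and we may normalize $\varphi\le0$.

*Step 2: the hedge cannot be predicted.* Start $\mathcal C^*$ at time $t$ in state $i$, and reweight its law proportionally to $f^m(t,z)$. Let $\hat v(t,z,i)$ be the variance of $B^m(t)$ under the reweighted law. We claim that if $T_0$ is large and then $\varepsilon$ is small,
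$$
\hat v(t,z,i)\ge v-\xi\varepsilon^2\qquad\text{for }z\le T_0,\ t\le T-T_0.\tag{B.4}
$$

By (B.2), $B^m(t)$ equals a constant plus
$$
\Upsilon=\int_t^{t+T_0}a\exp\{-a(s-t)\}\,u(s)\,ds,
$$
up to an error $O(\varepsilon^2+\varepsilon e^{-a_0T_0})$. Under the original law,
$$
\mathbb E\,u(s)=u(t)e^{-a(s-t)},\qquad \mathbb E[u(s)u(s')]=4v\,e^{-a|s-s'|}.
$$
With $T_0=\infty$, the integral would have squared mean $v$ and second moment $2v$. Hence $\operatorname{Var}\Upsilon=v+O(\varepsilon^2e^{-aT_0})$.

It remains to control the reweighting. After time $t+T_0$, the chain can be realized by holding its state for an independent exponential time $\sigma$ of rate $a$ and then following an independent stationary copy $\tilde m$. The hedges of $m$ and $\tilde m$ agree from that time on, and differ by $O(\varepsilon)$ before it. Thus
$$
\big|\log f^m(t,z)-\log f^{\tilde m}(t,z)\big|\le C\varepsilon(T_0+\sigma).
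$$
The copy $\tilde m$, the time $\sigma$ and the segment $m|_{[t,t+T_0]}$ are independent. So for fixed $T_0$, the reweighted law of the segment has density $1+O(\varepsilon)$ with respect to its original law. This proves (B.4). We also take $T_0$ so large that $k$ vanishes on $[T_0,\infty)$.

*Step 3: verification.* Put
$$
s=\tfrac\vartheta2\big(\min_i\chi_i^2\big)(v-\xi\varepsilon^2)^+=O(\varepsilon^2).
$$
Take a tame hedge $y$ adapted to the investor's filtration $(\mathcal F_t)$, and define
$$
Y_t=V_t^\delta f^{MC}(t,X_t)\exp\big\{(1-\vartheta)s\,[(\bar k-\xi)t-\varphi(X_t)]\big\}.
$$
Condition on the whole chain, and write $B=B^{MC}$. By (3.1)–(3.3), $Y$ has drift $-(1-\vartheta)Y\,\Xi$, where
$$
\Xi=\tfrac\vartheta2\chi^2X(y-B)^2+s\Big[(\kappa\theta+R'(\hat y)X)\varphi'+\tfrac12\chi^2X\varphi''-\bar k+\xi\Big]-\tfrac{1-\vartheta}2s^2\chi^2X(\varphi')^2 .
$$
Insert $R'(\hat y)=R'(B)+(1-\vartheta)\chi^2(y-B)$ and $R'(B)=-a+O(\omega)$. Completing the square with $y'=y+\frac{1-\vartheta}{\vartheta}s\,\varphi'(X)$ gives
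$$
\Xi=\tfrac\vartheta2\chi^2X(y'-B)^2+s\big[\xi-k(X)+O(\omega+s)\big].
$$
The constant in the error depends on $\varphi$ but not on $T_0$. For large $T_0$ and small $\varepsilon$, the error is therefore at most $\xi$ in absolute value on $[0,T-T_0]$.

The variable $y'(t)$ is $\mathcal F_t$-measurable, and $Y_t$ depends on the future of the chain only through $f^{MC}(t,X_t)$. So (B.4) gives, for $t\le T-T_0$,
$$
\mathbb E[Y_t\Xi_t\mid\mathcal F_t]\ge\mathbb E[Y_t\mid\mathcal F_t]\,\Big(\tfrac\vartheta2\chi^2X_t\,\hat v-s\,k(X_t)\Big)\ge0 .
$$

Stop at the $(\mathcal F_t)$-stopping time at which $V$ or $X$ leaves $[1/j,j]$, and take expectations. Since $(1-\vartheta)/\delta=c>0$, letting $j\to\infty$ yields
$$
\mathbb E[Y_{T-T_0}]/\delta\le\mathbb E[Y_0]/\delta .
$$
For $\delta>0$ this limit is justified by Fatou's lemma. For $\delta<0$ we use dominated convergence. Indeed $B\le0$ and $\varphi\le0$, so $Y$ is at most a constant times $\sup_tV_t^\delta$. This supremum is integrable, because $\int p^2dt$ is bounded and $\int_0^TX\,dt$ has a positive exponential moment.

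The same argument with $s=0$ on $[T-T_0,T]$ gives
$$
\mathbb E[V_T^\delta]/\delta\le\mathbb E\big[V_{T-T_0}^\delta f^{MC}(T-T_0,X_{T-T_0})\big]/\delta .
$$
Combining the last two inequalities with $\varphi\le0$ and Theorem 3.1 ii), we obtain
$$
\operatorname{Val}(\mathcal C^*)\ge c\,s\,\big[(\bar z-2\xi)(T-T_0)+\varphi(x)\big].
$$
Since $g^*=\frac12c\,\vartheta\chi_0^2\,v\,\bar z$, the right side is at least $(g^*-C\xi\varepsilon^2)T$ for all small $\varepsilon$ and large $T$, with $C$ independent of $\xi$. As $\xi$ was arbitrary, ii) follows. ∎
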